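# Positive Modes and the Growth of Likelihood Multimodality for Two-Component Birkhoff Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N(n)$ be the largest number of strict local maxima, counted in distribution space, that the likelihood of a positive integer dataset on $S_n$ can have on the closed two-component Birkhoff model. The sample size is unrestricted. We prove that $\log N(n)\sim n^3\log n$. The same asymptotic holds if one counts only modes whose two component matrices are strictly positive. For every $n\ge4$, some dataset has at least four modes of this kind. On $S_4$, 28 observations suffice: two for each element of the Klein four-group and one for every other permutation. These results strengthen a theorem of Ferudun, which gives three modes on $S_4$, each with a boundary component. No proof depends on machine computation. The counts concern local maxima, and we do not determine the number of global maximizers.

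## 1 The model and the results

For a nonnegative $n\times n$ matrix $T$ and $\sigma\in S_n$, write
$$w_T(\sigma)=\prod_{i=1}^nT_{i,\sigma(i)},$$
and let $p_T=w_T/\operatorname{per}(T)$ when the permanent is nonzero. The distributions $p_T$ with $T$ positive form the Birkhoff model [3, 4]. Denote its closure by $\mathcal B_n$, and let
$$\mathcal M_n=\{\lambda p+(1-\lambda)p' : p,p'\in\mathcal B_n,\ 0\le\lambda\le1\}.$$
A *dataset* is a vector $u$ of positive integers indexed by $S_n$. Its log-likelihood is $\ell_u(p)=\sum_\sigma u_\sigma\log p_\sigma$.

A *mode* is a strict local maximum of $\ell_u$ on $\mathcal M_n$. Modes are thus distributions, and exchanging the component labels does not produce a new one. A mode is *positive* if it equals $\lambda p_A+(1-\lambda)p_B$ with $0<\lambda<1$ and all entries of $A$ and $B$ positive. Let $N(n)$ and $N^+(n)$ be the suprema, over all datasets, of the numbers of modes and of positive modes.

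Ferudun [2, Theorem 1.1], addressing Problem 58 of the AIM list [1], proved $N(4)\ge3$. His dataset has 2013 observations, the proof uses exact computer certificates, and each of the three modes has a component with zero entries. He also obtained three global maximizers, not known to be isolated, for every $n\ge4$ [2, Theorem 5.2]. Multimodality with strictly positive components is left open there. We know of no other count for this model.

Our main result gives the asymptotics of the logarithms of both quantities.

**Theorem 1.1.** *For every $n\ge4$,*
$$N(n)\le\bigl(2n(n!+2n)\bigr)^{n^2}.$$
*As $n\to\infty$,*
$$\log N^+(n)\ge n^3\log n-O(n^3\log\log n).$$
*Hence both $N(n)$ and $N^+(n)$ are of the form $(n!)^{(1+o(1))n^2}$.*

The next two theorems show that $N^+(n)\ge4$ for every $n\ge4$.

**Theorem 1.2.** *Let $H=\{\mathrm{id},(12)(34),(13)(24),(14)(23)\}$. Take $u_\sigma=2$ on $H$ and $u_\sigma=1$ on the rest of $S_4$. For each $\pi\in H$, the distribution*

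| $\sigma=\pi$ | $\sigma(i)\ne\pi(i)$ *for all* $i$ | *all other* $\sigma$ |
|:-:|:-:|:-:|
| $1/14$ | $1/21$ | $1/28$ |

*is a positive mode on $\mathcal M_4$. None of these four modes is a global maximum.*

**Theorem 1.3.** *Let $d_k$ be the number of derangements of $k$ objects. For every $n\ge5$,*
$$N^+(n)\ge d_{n-2}+2d_{n-3}+d_{n-4}\ge4.$$

Sections 2–4 prove Theorem 1.2. They follow the three steps used in [2]: a Hessian calculation, polarization of toric binomials, and compactness. Our point is invariant under conjugation, which makes the first two steps possible by hand. The dataset resembles that of Sturmfels's 100 Swiss Francs problem, solved in [10], for which four nonglobal maxima are reported in [9].

Sections 5 and 6 prove the lower bounds. We degenerate the data so that the likelihood converges to a simpler function. That function can be made to split into about $n^2$ one-variable problems, each with $(n!)^{1-o(1)}$ maxima. Widely separated data were used earlier to produce many critical points of Gaussian mixture likelihoods [8, Theorem 3], and our one-variable lemma is in the same spirit.

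Section 7 proves the upper bound. Bounding maxima by the degree of the likelihood equations is standard [5]. Here the count must also include boundary maxima, which are common for mixtures [6, 7], and a change of variables is needed to reach the correct exponent.

We use the following notation throughout. A permutation is identified with its set of cells $(i,\sigma(i))$, and $f(\sigma)$ is its number of fixed points. Let $\mathcal L$ be the vector space of *first-order functions*
$$F_\eta(\sigma)=\sum_i\eta_{i,\sigma(i)}\qquad(\eta\in\mathbb R^{n\times n}).$$
Operations on functions on $S_n$ are pointwise.

Every positive matrix can be made doubly stochastic by row and column scaling [11], and the permanent is positive on the compact set of doubly stochastic matrices. It follows that the cone over $\mathcal B_n$ is $\{w_T:T\ge0\}$. We call its elements *components*. The components with full support are exactly the vectors $e^L$ with $L\in\mathcal L$. On the closed cone $\mathcal C_n=\{w_A+w_B:A,B\ge0\}$ over $\mathcal M_n$, put
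$$\Phi_u(q)=\sum_\sigma(u_\sigma\log q_\sigma-q_\sigma).$$
For $p\in\mathcal M_n$ we have $\Phi_u(tp)=\ell_u(p)+|u|\log t-t$, where $|u|=\sum_\sigma u_\sigma$. So $p\mapsto|u|p$ is a bijection from the modes to the strict local maxima of $\Phi_u$ on $\mathcal C_n$.

## 2 A conjugation-invariant parameter maximum

In this section and the next, $n=4$ and $u$ is the dataset of Theorem 1.2.

Realize $S_4$ as the symmetry group of a tetrahedron. Then $\sigma$ becomes a $3\times3$ signed permutation matrix $g=g(\sigma)$ whose three signs have product $1$. The permutation representation is the sum of $g$ and the trivial representation. Hence $\mathcal L$ consists of the affine functions of $g$, and $\operatorname{tr}g=f-1$. With $\{i,j,k\}=\{1,2,3\}$, the nonidentity elements are:

- the double transpositions $\delta_i$, with $g_{ii}=1$ and $g_{jj}=g_{kk}=-1$;
- the transpositions $\tau_i^s$, with $g_{ii}=1$ and $g_{jk}=g_{kj}=s=\pm1$;
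- the 4-cycles, with $g_{ii}=-1$ and $g_{jk}=-g_{kj}=\pm1$;
- the 3-cycles, which have zero diagonal, with two possible supports and four sign patterns on each.

The polynomial $t^2-\sqrt5\,t+\frac34(\sqrt5-1)$ is positive at $0$ and equals $-\frac3{16}$ at $\frac34$. Its roots therefore satisfy $0<b<\frac34<a$. So there are $x,y>0$ with $x+y=\frac43$ and $xa+yb=1$. The linear recurrence for $q_f=xa^f+yb^f$ gives
$$(q_0,q_1,q_2,q_4)=(\tfrac43,1,1,2).$$
Define
$$U(\sigma)=xa^{f(\sigma)},\qquad V(\sigma)=yb^{f(\sigma)},\qquad q=U+V.\tag{1}$$
Both $U$ and $V$ are components with full support. The vector $q/28$ is the distribution in Theorem 1.2 for $\pi=\mathrm{id}$.

**Lemma 2.1.** *The function $(L,M)\mapsto\Phi_u(Ue^L+Ve^M)$ on $\mathcal L^2$ has zero gradient and negative definite Hessian at the origin.*

*Proof.* Put $r_f=xa^f/q_f$, which increases strictly with $f$. The first variation is
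$$\sum_\sigma(u-q)\bigl(r_fL+(1-r_f)M\bigr).$$
The residual $u-q$ equals $\frac23$ on double transpositions, $-\frac13$ on 4-cycles, and $0$ elsewhere. Both of these classes have $f=0$. The three double transposition matrices sum to $-I$, and the six 4-cycle matrices sum to $-2I$. So the residual annihilates $\mathcal L$, and the first variation vanishes.

Set $P=r_0L+(1-r_0)M$, $D=L-M$ and $\kappa=r_0(1-r_0)$. The negative of the second variation is
$$\sum_\sigma q_f\bigl(P+(r_f-r_0)D\bigr)^2-\kappa\sum_\sigma(u-q)D^2.\tag{2}$$

Under conjugation, $\mathcal L$ is the sum of $\operatorname{span}\{1,f\}$ and three pairwise nonisomorphic nontrivial irreducible representations. These consist of the functions $\langle\eta,g\rangle$ with $\eta$ of the three types in the table below. By Schur's lemma, for each conjugacy class $C$ the form $\sum_{\sigma\in C}F(\sigma)F'(\sigma)$ is block diagonal. On each nontrivial block it is a multiple of the Frobenius inner product. Evaluating at $E_{12}+E_{21}$, $E_{12}-E_{21}$ and $E_{11}-E_{22}$ gives the multiples; the identity class contributes zero.

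| type of $\eta$ | transpositions | 3-cycles | double transpositions | 4-cycles |
|---|:-:|:-:|:-:|:-:|
| symmetric, zero diagonal | 4 | 4 | 0 | 0 |
| skew-symmetric | 0 | 4 | 0 | 4 |
| diagonal, trace zero | 2 | 0 | 4 | 2 |

On these three blocks, (2) is respectively
$$\begin{gathered}
4\|P+(r_2-r_0)D\|^2+4\|P+(r_1-r_0)D\|^2,\\
4\|P+(r_1-r_0)D\|^2+\tfrac{16}3\|P\|^2+\tfrac43\kappa\|D\|^2,\\
2\|P+(r_2-r_0)D\|^2+8\|P\|^2-2\kappa\|D\|^2.
\end{gathered}$$
The first two forms are positive definite. For the third, note that
$$(r_2-r_0)^2=\kappa\,\frac{q_0q_4-q_2^2}{q_2^2}=\tfrac53\kappa.$$
Its minimum over $P$ is $\bigl(\frac85\cdot\frac53-2\bigr)\kappa\|D\|^2=\frac23\kappa\|D\|^2$, so it is positive definite too.

On $\operatorname{span}\{1,f\}$ the second sum in (2) is zero. The first sum vanishes only if $xa^fL+yb^fM=0$ at $f=0,1,2,4$, where $L$ and $M$ are affine in $f$. A nonzero function of this form has at most three real zeros: divide by $b^f$, differentiate twice and apply Rolle's theorem. Hence $L=M=0$. □

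## 3 Uniqueness of the nonnegative decomposition

**Lemma 3.1.** *Up to order, (1) is the only way to write $q$ as a sum of two components.*

*Proof.* Suppose $q=U'+V'$, and put $z=U'-V'$. Then $|z|\le q$.

Fix a cell $(i,j)$ of the $3\times3$ array and a sign $s$. The four elements with $g_{ij}=s$ split according to support into two pairs $\{\sigma,\sigma'\}$ and $\{\tau,\tau'\}$. Each pair has matrix sum $2sE_{ij}$. Every component $w$ therefore satisfies $w(\sigma)w(\sigma')=w(\tau)w(\tau')$; for boundary components this follows by continuity. Applying this to $(q\pm z)/2$ gives
$$q(\sigma)z(\sigma')+q(\sigma')z(\sigma)=q(\tau)z(\tau')+q(\tau')z(\tau),\tag{3}$$
$$z(\sigma)z(\sigma')-z(\tau)z(\tau')=q(\tau)q(\tau')-q(\sigma)q(\sigma').\tag{4}$$

Write $z(\mathrm{id})=z_0$, $z(\delta_i)=F_i$ and $z(\tau_i^s)=T_i+st_i$. At the cell $(i,i)$ with $s=-1$, equations (3) and (4) say that the values of $z$ on the two 4-cycles with $g_{ii}=-1$ are $F_j$ and $F_k$. With $s=1$, equation (3) gives $T_i=F_i+\frac23z_0$. Adding the two instances of (3) at the cell $(j,k)$ gives
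$$\tfrac83T_i+F_j+F_k=4G,$$
where $G$ is the mean of $z$ over the four 3-cycles whose support contains $(j,k)$. The left side is symmetric in $j$ and $k$, so both supports have the same mean $G$. Substituting for $T_i$ shows that $F_i$ does not depend on $i$.

Thus $z$ has a constant value $F$ on the nine derangements, the $T_i$ have a common value $T$, and
$$z_0=\tfrac32(T-F),\qquad G=\tfrac23T+\tfrac12F.\tag{5}$$
The parts of (3) that are odd in $s$ now determine $z$ on the 3-cycles. On the support containing $(1,2)$ they give
$$z=G+\tfrac23(t_1g_{23}+t_2g_{31}+t_3g_{12}),$$
and the transposed formula holds on the other support. The remaining instances of (4) become
$$z_0F-T^2+t_i^2=-\tfrac53,\tag{6}$$
$$(T+st_i)F-\bigl(G+\tfrac23st_i\bigr)^2+\tfrac49(t_j+st_k)^2=-\tfrac13.\tag{7}$$

By (6), the three squares $t_i^2$ are equal. Suppose they are nonzero, and put $t=t_1t_2t_3/t_1^2$. Then $t^2=t_i^2$ and $t_jt_k=tt_i$. The odd part of (7) is $F-\frac43G+\frac89t=0$, so $t=T-\frac38F$. The even part then reads
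$$TF+\tfrac13=G^2-\tfrac49t^2=TF+\tfrac3{16}F^2.$$
Hence $F=\pm\frac43$. After exchanging $U'$ and $V'$ we may take $F=\frac43$. Now (5) and (6) give $T=\frac34$ and $G=\frac76$. This is impossible, because $|z|\le1$ on the 3-cycles.

So every $t_i$ is zero, and $U'$ and $V'$ depend only on $f$. The values of each at $f=0,1,2,4$ satisfy $w_0w_2=w_1^2$ and $w_0w_4=w_2^2$. Each is therefore a nonnegative multiple of
$$\nu(c)=(1,c,c^2,c^4)\quad(c\ge0)\qquad\text{or of}\qquad\nu(\infty)=(0,0,0,1).$$
Any four distinct vectors $\nu(c)$ are linearly independent. Indeed, their determinant is a Vandermonde determinant times $c_1+c_2+c_3+c_4$, or a smaller Vandermonde determinant if one argument is $\infty$. The equation $U'+V'=x\nu(a)+y\nu(b)$ now forces $\{U',V'\}=\{U,V\}$. □

## 4 Passing to distribution space

*Proof of Theorem 1.2.* Suppose that points $q^{(k)}\in\mathcal C_4\setminus\{q\}$ converge to $q$ with $\Phi_u(q^{(k)})\ge\Phi_u(q)$. Write each as a sum of two components. The summands are bounded, and the set of components is closed. By Lemma 3.1, a subsequence of the pairs converges to $(U,V)$ after reordering. Eventually these pairs have full support, so they equal $(Ue^{L_k},Ve^{M_k})$ with $0\ne(L_k,M_k)\to0$. This contradicts Lemma 2.1. Hence $q/28$ is a positive mode. Left multiplication by $H$ preserves the data and the model, and yields the other three.

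To see that these modes are not global, choose $c$ with $\cosh c=\frac32$. The vector $q^*=\cosh(c\,g_{11})$ belongs to $\mathcal C_4$ and has total mass 28. It equals $\frac32$ on eight permutations with total count 12, and equals $1$ elsewhere. Therefore
$$\Phi_u(q^*)-\Phi_u(q)=12\log\tfrac32-2\log2-12\log\tfrac43=2\log\frac{9^6}{2\cdot8^6}>0.\qquad\square$$

For larger $n$ we are free to perturb the data, and this removes the need to compute fibers. Call a nonempty compact subset $K$ of a Euclidean space a *trap* for a continuous function if all maximizers of the function on $K$ lie in the interior of $K$. A trap remains a trap under uniformly small changes of the function. Put $\varphi(L,M)=e^L+e^M$ for $(L,M)\in\mathcal L^2$.

**Lemma 4.1.** *Let $u$ be a positive real vector. Suppose that $\Phi_u\circ\varphi$ has $k$ disjoint traps, that $\varphi$ is injective on their union, and that $d\varphi$ is injective at each point of that union. Then $N^+(n)\ge k$.*

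*Proof.* Let $d=2\dim\mathcal L$, and let $\Omega\subset\mathcal L^2$ be the nonempty open set on which $d\varphi$ is injective. The complex Zariski closure $X$ of $\mathcal C_n$ is irreducible. Its dimension is the generic rank of $(A,B)\mapsto w_A+w_B$, which is $d$. The image of $\varphi$ is Zariski dense in $X$. So $Z=\varphi^{-1}(\operatorname{Sing}X)$ is a proper analytic subset of $\mathcal L^2$, and is closed and of measure zero.

Near the image of a point of $\Omega\setminus Z$, the real locus of $X$ is a $d$-dimensional manifold, and $\varphi$ is a local diffeomorphism onto it. This real locus contains $\mathcal C_n$. Consequently, for any positive $v$, a strict local maximum of $\Phi_v\circ\varphi$ in $\Omega\setminus Z$ maps to a strict local maximum of $\Phi_v$ on $\mathcal C_n$.

Consider
$$\mathcal I=\{(\zeta,v)\in\Omega\times\mathbb R^{S_n}: d(\Phi_v\circ\varphi)(\zeta)=0\}.$$
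For fixed $\zeta$ these are $d$ independent affine conditions on $v$. Thus $\mathcal I$ is an affine bundle over $\Omega$ of total dimension $n!$. The projection $\mathcal I\to\mathbb R^{S_n}$ is regular at $(\zeta,v)$ exactly when the critical point $\zeta$ is nondegenerate. The part of $\mathcal I$ over $Z$ has measure zero, and so does its image. By Sard's theorem, for almost every $v$ all critical points in $\Omega$ are nondegenerate and lie outside $Z$.

Choose such a $v$ close to $u$. Each trap then contains in its interior a nondegenerate local maximum outside $Z$. By the implicit function theorem, the same holds for some nearby positive rational vector. The $k$ maxima have distinct images. Clearing denominators does not change the modes, and gives a dataset with at least $k$ positive modes. □

## 5 A limiting likelihood

From here through Section 6, $n\ge5$. Call a set $E$ of off-diagonal cells *admissible* if every cell $e\notin E$ lies in a permutation that avoids $E$ and contains no diagonal cell other than possibly $e$. The empty set is admissible. We identify $\mathbb R^E$ with the matrices supported on $E$.

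**Lemma 5.1.** *Let $F\in\mathcal L$.*

1. *If $F(\sigma)=0$ whenever $f(\sigma)\ge2$, then $F=0$.*
2. *Let $E$ be admissible. If $F(\sigma)=0$ whenever $f(\sigma)\le1$ and $\sigma\cap E=\emptyset$, then $F=F_\xi$ for some $\xi\in\mathbb R^E$. In particular, if $F(\sigma)=0$ whenever $f(\sigma)\le1$, then $F=0$.*

*Proof.* Write $F=F_\eta$. Subtracting a matrix $(r_i+c_j)$ with $\sum r_i+\sum c_j=0$ from $\eta$ leaves $F$ unchanged.

For part 1, use this freedom to arrange $\eta_{1j}=\eta_{jj}=0$ for $j\ge2$. Evaluate successively at the identity, the transpositions $(1\,j)$ and the cycles $(1\,i\,j)$. This gives $\eta_{11}=0$, then $\eta_{j1}=0$, then $\eta_{ij}=0$. Each of these permutations has at least $n-3\ge2$ fixed points.

For part 2, let $O$ be the set of off-diagonal cells outside $E$. Let $W$ be the space of matrices supported on $O$ whose $2n$ row and column sums are all equal. By admissibility, the sum of the permutation matrices supported on $O$ is positive on every cell of $O$. Adding a large multiple of it makes any element of $W$ nonnegative. By the Birkhoff–von Neumann theorem, these permutation matrices therefore span $W$.

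So $\eta$ annihilates $W$. This means that it agrees on $O$ with a matrix $(r_i+c_j)$ as above, which we subtract. Evaluating at a permutation that avoids $E$ and fixes only $i$ now gives $\eta_{ii}=0$. □

Fix the matrix $R_{ij}=10^{4\cdot2^{n(i-1)+j}}$ and put $\rho_\sigma=w_R(\sigma)$. By uniqueness of binary expansions, the numbers $\rho_\sigma$ for distinct permutations differ by a factor of at least $10^4$.

**Proposition 5.2.** *Let $E$ be admissible and let $v_\sigma,c_\sigma\ge0$. Suppose that*
$$\Psi(\xi)=\sum_{f(\sigma)=0}v_\sigma\log\bigl(1+\rho_\sigma e^{F_\xi(\sigma)}\bigr)-\sum_{f(\sigma)=1}c_\sigma e^{F_\xi(\sigma)}\tag{8}$$
*has $k\ge1$ disjoint traps in $\mathbb R^E$. Then $N^+(n)\ge k$.*

*Proof.* A function that is constant along a nonzero direction has no trap. Hence $\xi\mapsto F_\xi$ is injective on $\mathbb R^E$. Choose a complement $\mathcal L'$ to its image in $\mathcal L$, and give $\mathcal L$ the maximum norm. For each of the given traps $K$, put
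$$\widetilde K=\{(L,M'+F_\xi): L\in\mathcal L,\ M'\in\mathcal L',\ \|L\|\le1,\ \|M'\|\le1,\ \xi\in K\}.$$
These $k$ compact sets are disjoint. All estimates below are uniform on their union, with constants independent of a parameter $\varepsilon\to0$. We verify the hypotheses of Lemma 4.1.

*Step 1: the data.* Set $\Lambda=\varepsilon^{-2n}$ and
$$x_\sigma=\Lambda^{2f(\sigma)}\varepsilon^{2|\sigma\cap E|},\qquad y_\sigma=\rho_\sigma\Lambda^{f(\sigma)}\varepsilon^{2|\sigma\cap E|},\qquad q=x+y.$$
Both $\log x$ and $\log y$ lie in $\mathcal L$. So the map
$$p=p(L,M)=xe^L+ye^M$$
is $\varphi$ composed with a translation.

Define $\Delta_\sigma=\varepsilon v_\sigma$ when $f(\sigma)=0$, and $\Delta_\sigma=-\varepsilon\Lambda c_\sigma/\rho_\sigma$ when $f(\sigma)=1$. By Lemma 5.1(1), the evaluations at permutations with $f\ge2$ span the dual of $\mathcal L$. We can therefore choose the remaining values $\Delta_\sigma=O(\varepsilon\Lambda)$ so that
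$$\sum_\sigma\Delta_\sigma F(\sigma)=0\qquad(F\in\mathcal L).\tag{9}$$
Thus $\Delta$ preserves the first-order summary of the data, as do the moves in [4]. Put $u=q+\Delta$. For $f(\sigma)\ge1$ we have $x_\sigma\ge\Lambda^2\varepsilon^{2n}=\Lambda$. So $u$ is positive for small $\varepsilon$.

*Step 2: expansion of the likelihood.* Let
$$J=\Phi_q(q)-\Phi_q(p)=\sum_\sigma q_\sigma\Bigl(\frac{p_\sigma}{q_\sigma}-1-\log\frac{p_\sigma}{q_\sigma}\Bigr).$$
Each ratio $p_\sigma/q_\sigma$ lies between $e^{L(\sigma)}$ and $e^{M(\sigma)}$, and so in a fixed compact subset of $(0,\infty)$. Hence
$$J\asymp\sum_\sigma\frac{(p_\sigma-q_\sigma)^2}{q_\sigma}.\tag{10}$$
Applying (9) to $\log x+L$ gives
$$\sum_\sigma\Delta_\sigma\log p_\sigma=\sum_\sigma\Delta_\sigma\log\bigl(1+\rho_\sigma\Lambda^{-f(\sigma)}e^{(M-L)(\sigma)}\bigr).$$
A term with $f=1$ equals $-\varepsilon c_\sigma e^{(M-L)(\sigma)}+O(\varepsilon/\Lambda)$. A term with $f\ge2$ is $O(\varepsilon/\Lambda)$. Write $\widetilde\Psi(F)$ for the expression (8) with an arbitrary $F\in\mathcal L$ in place of $F_\xi$. Then
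$$\frac{\Phi_u(p)-\Phi_q(q)}{\varepsilon}=-\frac J\varepsilon+\widetilde\Psi(M-L)+O(\Lambda^{-1}).\tag{11}$$

*Step 3: the sets $\widetilde K$ are traps.* At a point $(0,F_\xi)$, the difference $p_\sigma-q_\sigma$ is zero if $\sigma$ avoids $E$, and is $O(y_\sigma)$ otherwise. Since
$$y_\sigma^2/q_\sigma\le y_\sigma^2/x_\sigma=\rho_\sigma^2\,\varepsilon^{2|\sigma\cap E|},$$
we have $J=O(\varepsilon^2)$ at such a point. The maximum of (11) on $\widetilde K$ is thus at least $\max_K\Psi-O(\varepsilon)$. Because $J\ge0$ and $\widetilde\Psi$ is bounded, every maximizer $(L,M)=(L,M'+F_\xi)$ satisfies
$$J=O(\varepsilon),\qquad\widetilde\Psi(M-L)\ge\max_K\Psi-O(\varepsilon).\tag{12}$$

We first bound $L$. If $f(\sigma)\ge2$, then $q_\sigma\ge\Lambda^4\varepsilon^{2n}=\Lambda^3$. So (10) and (12) give $p_\sigma/q_\sigma=1+O(\Lambda^{-3/2})$. For the same permutations, $p_\sigma/q_\sigma=e^{L(\sigma)}+O(\Lambda^{-2})$. Lemma 5.1(1) now yields
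$$\|L\|=O(\Lambda^{-3/2}).$$

Next let $\sigma$ avoid $E$ and have $f=f(\sigma)\le1$. Then $x_\sigma=\Lambda^{2f}$ and $y_\sigma=\rho_\sigma\Lambda^f$. By (10) and (12),
$$x_\sigma(e^{L(\sigma)}-1)+y_\sigma(e^{M(\sigma)}-1)=O(\sqrt\varepsilon\,\Lambda^f).$$
The first summand is $O(\Lambda^{2f-3/2})=O(\Lambda^{f-1/2})$. Hence $M'(\sigma)=M(\sigma)\to0$. By Lemma 5.1(2), restriction to these permutations is injective on $\mathcal L'$, so $M'\to0$.

By (12), every limit point of the coordinates $\xi$ of maximizers is a maximizer of $\Psi$ on $K$, and so lies in the interior of $K$. Therefore $\widetilde K$ is a trap for $\Phi_u(p(L,M))$ when $\varepsilon$ is small.

*Step 4: injectivity.* Suppose that $(F,F')\in\mathcal L^2$ lies in the kernel of $dp$ at a point of the union of the $\widetilde K$, or is the difference of two points of that union with the same image. In either case, using the mean value theorem in the second,
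$$F(\sigma)=-\gamma_\sigma\Lambda^{-f(\sigma)}F'(\sigma),$$
with every $\gamma_\sigma$ in a fixed compact subset of $(0,\infty)$. The permutations with $f\ge2$ give $\|F\|\le C\Lambda^{-2}\|F'\|$, by Lemma 5.1(1). Those with $f\le1$ give $\|F'\|\le C\Lambda\|F\|$, by Lemma 5.1(2). For small $\varepsilon$ this forces $F=F'=0$, and Lemma 4.1 applies. □

## 6 Staircases and the lower bounds

**Lemma 6.1.** *For every nonempty $\Sigma\subset S_n$, the function*
$$\psi_\Sigma(t)=\sum_{\sigma\in\Sigma}2\rho_\sigma^{-1/2}\log(1+\rho_\sigma t^2)-t$$
*has $|\Sigma|$ disjoint traps in $(0,\infty)$.*

*Proof.* Put $\theta_\sigma=\rho_\sigma^{-1/2}$. Distinct $\theta_\sigma$ differ by a factor of at least 100. With $\chi(s)=s/(1+s^2)\le\min(s,1/s)$, we have
$$\psi_\Sigma'(t)=4\sum_{\sigma\in\Sigma}\chi(t/\theta_\sigma)-1.$$
Since $\chi(1)=\frac12$, this is positive at each $\theta_\sigma$. At $10\theta_\sigma$ we bound the terms with smaller and with larger $\theta$ by geometric series, and obtain
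$$\psi'_\Sigma(10\theta_\sigma)\le4\Bigl(\frac1{10}+\frac1{990}+\frac{10}{99}\Bigr)-1<0.$$
So the disjoint intervals $[\theta_\sigma,10\theta_\sigma]$ are traps. □

The square inside the logarithm is essential, whereas the monomials in (8) are squarefree. The simplest way to obtain a square uses two cells.

*Proof of Theorem 1.3.* Let $E=\{(1,2),(3,4)\}$. Delete the row and column of any cell $e\notin E$. The remaining off-diagonal cells outside $E$ form a bipartite graph with parts of size $n-1$ and minimum degree at least $n-3\ge(n-1)/2$. By Hall's theorem it has a perfect matching. So $E$ is admissible.

Let $\Sigma$ be the set of derangements containing $E$. These correspond to the permutations of $n-2$ objects that move $n-4$ specified objects. Hence $|\Sigma|=d_{n-2}+2d_{n-3}+d_{n-4}$. This equals $4$ for $n=5$ and is at least $d_4=9$ for $n\ge6$.

In (8), take $v_\sigma=2\rho_\sigma^{-1/2}$ on $\Sigma$. Take $c_\sigma=\frac12$ on the two cycles $(1\,2\,4\,3\,6\cdots n)$ and $(3\,4\,2\,1\,6\cdots n)$. Each fixes only $5$, and they meet $E$ in $(1,2)$ and $(3,4)$ respectively. Set all other coefficients to zero. With $t=e^{(\xi_{12}+\xi_{34})/2}$ and $s=(\xi_{12}-\xi_{34})/2$,
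$$\Psi=\psi_\Sigma(t)-t(\cosh s-1).$$
The product of a trap for $\psi_\Sigma$ with $\{|s|\le1\}$ is a trap for $\Psi$. Proposition 5.2 completes the proof. □

Using two cells for each copy of $\psi_\Sigma$ would give at best half the exponent in Theorem 1.1. Instead we hold a small number of long monomials fixed, so that almost every cell carries its own copy.

Put
$$h=\lceil\log n\rceil,\qquad b=\lfloor n/h\rfloor,\qquad m=\lfloor n^{1/3}\rfloor,$$
and take $n$ large enough that $m\ge2$ and $b\ge6m+3$. Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_h$ of size $b$ or $b+1$. Let $E$ consist of the cells $(i,j)$ for which $i$ and $j$ lie in different blocks, neither of which is $I_1$. Then
$$|E|\ge n^2-3n(b+1).$$
Finally, set $Q=\bigl((b-6m-1)!\bigr)^h$.

**Lemma 6.2.** *The set $E$ is admissible. Let $S\subset E$ have at most $2m$ cells, no two in one row or column. Then at least $Q$ derangements, and at least one permutation with exactly one fixed point, satisfy $\sigma\cap E=S$.*

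*Proof.* More generally, let $S$ be any set of at most $2m$ off-diagonal cells in distinct rows and columns. As a directed graph, $S$ is a disjoint union of cycles and of at most $2m$ paths, on at most $4m$ vertices. Close each path into a cycle through its own unused vertex of $I_1$. At most $6m$ vertices have now been used.

Every block has at least $b-6m\ge3$ unused vertices. Arrange those of each block in a single cycle. This can be done in at least $Q$ ways, and each way gives a derangement. We may instead fix any one unused vertex and arrange the others as before. None of the added cells lies in $E$.

This proves the second assertion. Admissibility follows by taking $S$ to be a single off-diagonal cell outside $E$, or by taking $S$ empty and prescribing the fixed point. □

*Proof of the lower bound in Theorem 1.1.* The cells on each of the $n$ cyclic diagonals $\{(i,j):j-i\equiv d\pmod n\}$ lie in distinct rows and columns. Split the cells of $E$ on each such diagonal into groups of size $m(m+1)/2$, leaving fewer than that many over.

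Label the cells of a group as $e_{\alpha\beta}=e_{\beta\alpha}$, for $1\le\alpha\le\beta\le m$. Write $\xi(S)=\sum_{e\in S}\xi_e$, and define
$$S_\alpha=\{e_{\alpha1},\dots,e_{\alpha m}\},\qquad s_\alpha=\xi(S_\alpha),\qquad z_{\alpha\beta}=\xi(S_\alpha\setminus\{e_{\alpha\beta}\})\quad(\alpha<\beta).$$
The $s_\alpha$ and $z_{\alpha\beta}$ are linear coordinates for the group. Indeed, $\xi_{e_{\alpha\beta}}=s_\alpha-z_{\alpha\beta}$ for $\alpha<\beta$, after which $s_\alpha$ determines $\xi_{e_{\alpha\alpha}}$. The symmetric difference of $S_\alpha$ and $S_\beta$ satisfies
$$\xi(S_\alpha\triangle S_\beta)=2z_{\alpha\beta}+s_\beta-s_\alpha.\tag{13}$$
The coefficient 2 in (13) supplies the square required by Lemma 6.1.

Call the sets $S_\alpha$ of all groups, together with the singletons of leftover cells, the *anchors*. Let $s$ be the vector of the sums $\xi(S)$ over all anchors $S$. Let $z$ be the vector of all the $z_{\alpha\beta}$, and let $r$ be its length. Then $(s,z)$ is a linear coordinate system on $\mathbb R^E$. Using Lemma 6.2, we build a function of the form (8) from two kinds of terms.

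For each anchor $S$, choose a derangement $\sigma$ and a permutation with one fixed point, both meeting $E$ in $S$. They supply the term
$$\Gamma\Bigl(\log\bigl(1+\rho_\sigma e^{\xi(S)}\bigr)-\frac{\rho_\sigma}{1+\rho_\sigma}e^{\xi(S)}\Bigr),$$
where $\Gamma>0$ is a common constant. As a function of $\xi(S)$, this has its unique maximum at $0$.

For each group and each pair $\alpha<\beta$, choose a set $\Sigma$ of $Q$ derangements meeting $E$ in $S_\alpha\triangle S_\beta$. Also choose a permutation with one fixed point that meets $E$ in $S_\alpha\setminus\{e_{\alpha\beta}\}$. By (13), they supply the term
$$\sum_{\sigma\in\Sigma}2\rho_\sigma^{-1/2}\log\bigl(1+\rho_\sigma e^{2z_{\alpha\beta}+s_\beta-s_\alpha}\bigr)-e^{z_{\alpha\beta}}.$$
At $s=0$ this equals $\psi_\Sigma(e^{z_{\alpha\beta}})$.

The sum of all these terms has the form $\Psi=\Gamma P(s)+G(s,z)$, where $P$ has its unique maximum at $s=0$. The function $G(0,z)$ is a sum of $r$ functions of separate variables. By Lemma 6.1 it has $Q^r$ disjoint traps $K$, each a product of intervals.

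Let $(s,z)$ maximize $\Psi$ on $\{\|s\|_\infty\le1\}\times K$. Comparison with the slice $s=0$ gives
$$0\le\Gamma\bigl(P(0)-P(s)\bigr)\le G(s,z)-\max_KG(0,\cdot).$$
As $\Gamma\to\infty$, this forces $s\to0$, and every limit point of $z$ maximizes $G(0,\cdot)$ on $K$. So for large $\Gamma$ all $Q^r$ of these product sets are traps for $\Psi$. Proposition 5.2 gives $N^+(n)\ge Q^r$.

It remains to estimate $r$ and $Q$. A group of $m(m+1)/2$ cells contributes $m(m-1)/2$ coordinates to $z$. Hence
$$r\ge\frac{m-1}{m+1}\Bigl(|E|-\frac{nm(m+1)}2\Bigr)\ge n^2\bigl(1-O(1/\log n)\bigr).$$
Moreover, $h(b-6m-1)=n-O(n^{1/3}\log n)$ and $\log(b-6m-1)=\log n-\log\log n+O(1)$. The inequality $\log k!\ge k\log k-k$ then gives
$$\log Q\ge n\log n-O(n\log\log n).$$
Multiplying the two estimates proves the bound. □

## 7 A matching upper bound

We move every mode, including those on the boundary, to a nondegenerate interior critical point of a penalized function. We then count critical points in coordinates in which only half of the equations have large degree.

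*Proof of the upper bound in Theorem 1.1.* Let $q^{(1)},\dots,q^{(k)}$ be distinct strict local maxima of $\Phi_u$ on $\mathcal C_n$. They have full support, since $\Phi_u=-\infty$ otherwise. Choose small disjoint closed balls $W_i$ about them in the open orthant. By strictness and compactness, there is $\delta>0$ such that
$$\Phi_u\le\Phi_u(q^{(i)})-3\delta\quad\text{on }\mathcal C_n\cap\partial W_i.$$
For each $i$, fix a pair of positive matrices whose image $w_A+w_B$ lies in $W_i$ and has value greater than $\Phi_u(q^{(i)})-\delta$.

For $0<c_e,d_e<\varepsilon$, define a function on pairs of positive matrices by
$$\Theta(A,B)=\Phi_u(w_A+w_B)+\sum_e(c_e\log A_e-\varepsilon A_e)+\sum_e(d_e\log B_e-\varepsilon B_e),$$
where $e$ runs over all $n^2$ cells. Each penalty term is negative, and tends to $-\infty$ as its entry tends to $0$ or $\infty$. Thus $\Theta$ attains a maximum on the preimage of $W_i$.

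For small $\varepsilon$, the total penalty at each of the fixed pairs exceeds $-\delta$. The maximum then exceeds $\Phi_u(q^{(i)})-2\delta$, so it is not attained over $\partial W_i$. Hence $\Theta$ has at least $k$ distinct critical points. In logarithmic coordinates, $(c,d)$ enters $\Theta$ as a linear term. By Sard's theorem we may choose it so that all critical points are nondegenerate.

Now use the coordinates $A_e$ and $T_e=B_e/A_e$, in which $w_A+w_B=w_A(1+w_T)$. The critical equations for $\log A_e$ and $\log T_e$ are
$$\sum_{\sigma\ni e}\Bigl(u_\sigma-w_A(\sigma)\bigl(1+w_T(\sigma)\bigr)\Bigr)+c_e+d_e-\varepsilon A_e(1+T_e)=0,\tag{14}$$
$$\sum_{\sigma\ni e}\Bigl(\frac{u_\sigma w_T(\sigma)}{1+w_T(\sigma)}-w_A(\sigma)w_T(\sigma)\Bigr)+d_e-\varepsilon A_eT_e=0.\tag{15}$$
The $n^2$ equations (14) are polynomial of degree $2n$. Multiply (15) by $\prod_{\sigma\ni e}(1+w_T(\sigma))$, which is positive at our points and has degree $n\cdot(n-1)!=n!$. This gives $n^2$ polynomial equations of degree at most $n!+2n$.

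Each nondegenerate critical point is a nonsingular solution of this square system, and hence an isolated complex solution. Bézout's inequality gives
$$k\le(2n)^{n^2}(n!+2n)^{n^2}.$$
The logarithm of this bound is $n^3\log n-n^3+O(n^2\log n)$. Together with the lower bound and $N^+(n)\le N(n)$, this proves the last assertion of the theorem. □

## 8 Scope and limitations

The datasets in Theorems 1.1 and 1.3 come from limits followed by a generic perturbation. We give no bound on their sample sizes, and the results say nothing about typical data. The dataset in Theorem 1.2 is explicit and needs no perturbation.

The two bounds on $\log N(n)$ differ by $O(n^3\log\log n)$, so the second-order term remains open, as do the exact values of $N(4)$ and $N^+(4)$. We do not estimate how many of the modes can be global maximizers at once. The defining equations of the secant variety, also studied in [2], are not treated here.
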